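# Robust Concentrability Makes φ-Regularized Reinforcement Learning Tabular: The Exact Coverage Exponent Without Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline learning in robust φ-regularized Markov decision processes with large state spaces rest on two kinds of assumption: expressive function classes, and data that cover every model in a divergence ball. We show that, from a fixed initial state, the second makes the first unnecessary. *First*, a tabular algorithm learns on any countable state space from $\tilde O(B^{\kappa}H^{\max\{2,\kappa\}})$ samples at any fixed relative accuracy. Here $B$ bounds the density ratio, $H$ is the effective horizon, and $\kappa$ is determined by the divergence ball. For KL and χ² penalties of the usual order, this improves the guarantee of Panaganti, Wierman and Mazumdar (2024), although it uses neither of their function classes and needs coverage of only one policy. *Second*, we prove that both exponents are optimal, even with all-policy coverage and online data. For finite divergence generators φ, the exponent $\kappa$ is finite exactly when φ has polynomial growth. We compute it for KL and χ².

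**Keywords:** robust reinforcement learning, concentrability, minimax lower bounds

## 1 Introduction

A robust reinforcement learning (RL) agent is trained on a nominal model and evaluated on a perturbed one. In the robust φ-regularized Markov decision process (RRMDP), an adversary changes the transitions and pays $\lambda$ times a φ-divergence (Yang et al., 2023; Zhang et al., 2024).

Panaganti, Wierman and Mazumdar (2024), henceforth PWM, give an offline algorithm, RPQ, whose guarantee does not involve the number of states. It needs a Bellman-complete value class $\mathcal F$ and a class $\mathcal G$ that realizes the dual variables. It also needs *robust concentrability*: the data must cover the occupancies of all models within divergence $\rho=1/(\lambda(1-\gamma))$ of the nominal one. We ask: *How much of this guarantee is due to the function classes? What is the best guarantee without them?*

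Our *first contribution* is an **upper bound without function classes**. Some model in the ball can raise the probability of reaching any chosen state to a fractional power. A single data distribution must dominate all these raised probabilities, so the process cannot spread over many states. We turn this observation into a sample complexity that is independent of the state and action spaces.

Our *second contribution* is a **matching lower bound**, which also holds in the hybrid setting of offline and online data. It rests on a Markov chain that spreads over as many states as robust concentrability allows.

| Result | Divergence | Function classes | Coverage | Samples for suboptimality $\varepsilon H$ |
|---|---|---|---|---|
| PWM, Theorem 1 | KL, χ² | $\mathcal F,\mathcal G$ | all-policy | $B^2H^4\log(\lvert\mathcal F\rvert\lvert\mathcal G\rvert)/\varepsilon^2$ |
| Theorem 1 | KL with $\rho\ge1$; χ² with $\rho\ge2$ | none | single-policy | $n_0B^{\kappa}H^2/\varepsilon^2$ |
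| Theorem 1 | every regular φ | none | single-policy | $n_0B^{\kappa}H^{\max\{2,\kappa\}}/\varepsilon^{O(1)}$ |
| Theorem 2 (lower bound) | every superlinear φ | none | all-policy | $n_0B^{k}(H/\varepsilon)^{\max\{2,k\}}$ for all $1<k<\kappa$ |

*Table 1.* Logarithms and constants depending on $(\varphi,\rho,k)$ are omitted. The coefficient $C$ of PWM equals $B^2$. The parameter $n_0$ equals one for a fixed initial state. In the second row, $\kappa\le1+1/e$ for KL and $\kappa=2$ for χ².

**Related Work.** Coverage of perturbed models is also assumed by Blanchet et al. (2023), Shi and Chi (2024) and Zhang et al. (2024). Their bounds depend on the number of states or on a model or value class. The online bounds of He et al. (2025) and the offline entropic-risk bounds of Bahrami et al. (2026) also grow with the number of states. In non-robust RL, concentrability does not remove this dependence, even with a realizable value class (Foster et al., 2022). We know of no earlier state-independent guarantee from robust concentrability alone.

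The boosting mechanism comes from the theory of biased random walks (Azar et al., 1996). Haslegrave, Sauerwald and Sylvester (2022) use a power-mean inequality to show that a controller who chooses each step with probability $\epsilon$ can raise a probability $q$ to $q^{1-\epsilon}$. Olesker-Taylor et al. (2024) use power means to limit such boosting. Proposition 2 adapts the former argument to divergence balls. Other borrowed tools are credited where they appear.

**Notation.** We write $x=(s,a)$ and $\|v\|_{p,P}=(\mathbb E_Pv^p)^{1/p}$. The positive constants $K,c$ may change between lines. They depend only on $(\varphi,\rho)$ and, in the lower bound, on $k$.

## 2 Offline Robust φ-Regularized Reinforcement Learning Without Function Classes

**Divergences:** Throughout, $\varphi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\varphi(1)=0$. It is also *superlinear*, meaning $\varphi(t)/t\to\infty$. For $Q\ll P$, let $D_\varphi(Q,P)=\mathbb E_P\varphi(dQ/dP)$.

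We call φ *regular* if it is bounded above by a polynomial and $\varphi(t)\ge c(t-1)^2$ near $t=1$. Examples are KL, with $\varphi(t)=t\log t-t+1$, and χ², with $\varphi(t)=(t-1)^2$.

**Robust φ-Regularized Markov Decision Process:** The state space is countable and the action space is finite. The reward $r\in[0,1]$ is known and the nominal kernel $P^o$ is unknown. The discount is $\gamma\in[1/2,1)$ and the initial distribution is $d_0$. Put
$$H=\frac1{1-\gamma},\qquad \rho=\frac H\lambda,\qquad n_0=\sup_{s:\,d_0(s)>0}\frac1{d_0(s)}.$$
We assume $n_0<\infty$. Policies are Markov and may be randomized or non-stationary.

The robust value $V^\pi$ is the infimum, over kernels $P\ll P^o$, of the discounted return with reward $r(x)+\gamma\lambda D_\varphi(P_x,P^o_x)$. Define
$$\sigma_P(V)=\inf_{P'\ll P}\{\mathbb E_{P'}V+\lambda D_\varphi(P',P)\},\qquad (\mathcal TQ)(x)=r(x)+\gamma\,\sigma_{P^o_x}\big(\max_aQ(\cdot,a)\big).$$
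We use standard robust dynamic programming (Yang et al., 2023; PWM, Section 2). The optimal $Q^*$ is the fixed point of $\mathcal T$, and a deterministic greedy policy $\pi^*$ is optimal. The value of a stationary policy is the fixed point of the corresponding evaluation operator. A value written without an argument is averaged over $d_0$.

**Offline Data:** The learner observes $N$ independent transitions $(x_i,s_i')$, with $x_i\sim\mu$ and $s_i'\sim P^o_{x_i}$. Let $d^\pi_P(x)=(1-\gamma)\sum_t\gamma^t\Pr_{\pi,P}(x_t=x)$. A kernel $P\ll P^o$ is *admissible* if $D_\varphi(P_x,P_x^o)\le\rho$ for every $x$.

**Assumption 1 (Robust Concentrability).**

(a) *Single-policy:* $d^{\pi^*}_P\le B\mu$ for every admissible stationary $P$.

(b) *All-policy:* $d^\pi_P\le B\mu$ for every policy $\pi$ and every admissible, possibly non-stationary, $P$.

Version (b) is Assumption 1 of PWM with $C=B^2$. Our upper bound uses only (a), and our hard instances satisfy (b).

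### 2.1 Problem Conceptualization

Consider χ² with $\rho\ge1$, and let a fixed initial state have $n$ equally likely successors. An admissible kernel can give any one of them probability $n^{-1/2}$. Each successor therefore needs $\mu$-mass at least $n^{-1/2}/(2BH)$, which forces $n\le(2BH)^2$.

A process could instead branch slowly, or along paths that merge. The following definition handles all such processes. For a distribution $P$ on a countable set and a bounded $v\ge0$, let
$$\beta_P(v)=\sup\{\mathbb E_Qv:\ Q\ll P,\ D_\varphi(Q,P)\le\rho\}.$$
Define
$$p^*=\sup\{p\ge1:\ \beta_P(v)\ge\|v\|_{p,P}\text{ for all }P,v\},\qquad \kappa=\frac{p^*}{p^*-1}.\tag{1}$$
We call $\kappa$ the *coverage exponent*, with $\kappa=\infty$ when $p^*=1$. When $p^*$ is finite, the inequality in (1) holds at $p^*$ by continuity.

**Proposition 1.**

(i) Always $\kappa>1$. If $\kappa<\infty$, then $\varphi(t)\le\rho t^\kappa$ for $t\ge1$. Conversely, if φ is bounded above by a polynomial, then $\kappa<\infty$.

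(ii) For KL and χ², $p^*$ is the largest $p$ such that
$$D_\varphi\big(\mathrm{Ber}(q),\mathrm{Ber}(q^p)\big)\le\rho\quad\text{for all }q\in(0,1).\tag{2}$$

(iii) For χ², $\kappa=2$ when $\rho\ge1$. For KL, $\kappa\le1+1/(e\rho)$. For both, $\kappa=\Theta(\rho^{-1/2})$ as $\rho\to0$.

The one-step inequality (1) extends to trajectories with no loss in the exponent.

**Proposition 2.** Let Assumption 1(a) hold, let $\kappa<\infty$, and put $p=p^*$. Let $P'$ be a kernel with $\beta_{P^o_x}(v)\ge\|v\|_{p,P'_x}$ for all $x$ and $v$; for example, $P'=P^o$. Then
$$\mathbb E_{\pi^*,P'}\sum_{t\ge0}\gamma^{pt}\mu(x_t)^{1-p}\le\big(n_0(BH)^\kappa\big)^{p-1}.$$

**Corollary 1.** Under Assumption 1(a) with $\kappa<\infty$, at most $n_0(BH/\varepsilon)^\kappa$ state-action pairs carry all but $\varepsilon$ of the mass of $d^{\pi^*}_{P^o}$.

Thus the robust concentrability coefficient grows polynomially with the number of states that the process effectively visits. These three statements are proved in Appendix B.

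### 2.2 Pessimistic Tabular Robust Q-iteration

Let $\varphi^*(y)=\sup_{t\ge0}\{ty-\varphi(t)\}$, and let $W\in[1,\infty)$ be its right derivative at $\rho$. Put
$$g_\eta(v)=\eta-\lambda\varphi^*\big((\eta-v)/\lambda\big),\qquad\Lambda=\log\big(5(N+1)^3/\delta\big).$$
Suppose a pair $x$ is observed $N_x\ge1$ times, with empirical successor law $\hat P_x$. Set $\zeta_x=2\Lambda/N_x$ and
$$\underline{\mathbb E}_xY=\min\{\mathbb E_{P'}Y:\ P'\ll\hat P_x,\ \chi^2(P',\hat P_x)\le\zeta_x\},\qquad \hat\sigma_x(V)=\max_{\eta\in\mathbb R}\underline{\mathbb E}_x\,g_\eta(V).$$
The small χ² ball acts as a variance penalty (Duchi and Namkoong, 2019).

> **Algorithm 1.** Find the fixed point $\hat Q$ of
> $$(\hat{\mathcal T}Q)(x)=\Big(r(x)+\gamma\big[\hat\sigma_x(\max_aQ(\cdot,a))-7WH\zeta_x\big]\Big)_+,$$
> where $(\hat{\mathcal T}Q)(x)=0$ for unobserved $x$. Return a policy $\hat\pi$ that is greedy for $\hat Q$.

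The map $\hat\sigma_x$ is monotone, commutes with adding constants, and vanishes at $V=0$. Hence $\hat{\mathcal T}$ is a $\gamma$-contraction on $[0,H]$-valued functions. The algorithm stores only observed pairs and does not use $\mu$, $B$, $n_0$ or $\kappa$.

### 2.3 Performance Guarantee: Suboptimality

**Theorem 1.** Let φ be regular and let Assumption 1(a) hold. Fix $\delta\in(0,1)$ and suppose that
$$\xi:=n_0B^\kappa H^{\max\{2,\kappa\}}\Lambda/N\le1.$$
There is $\theta=\theta(\varphi,\rho)>0$ such that, with probability at least $1-\delta$,
$$V^*-V^{\hat\pi}\le KH\,\xi^{\theta}\log(e/\xi).$$
For KL we may take $1/\theta=\max\{2,\ \kappa+\rho(\kappa-1)\}$, which equals $2$ whenever $\rho\ge1/(e-1)$. For χ² with $\rho\ge2$ we may take $\theta=1/2$.

The proof is in Appendix C. Suboptimality $\varepsilon H$ is therefore reached with $\tilde O(n_0B^\kappa H^{\max\{2,\kappa\}}\varepsilon^{-1/\theta})$ samples.

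## 3 Limits of Offline and Hybrid Robust φ-Regularized Reinforcement Learning

**Hybrid Data:** The learner now knows $\mu$ and receives $N$ transitions in total. Each is either an offline sample or a draw from $P^o_x$ at an adaptively chosen pair $x$. This includes online interaction and access to a generative model.

### 3.1 Problem Conceptualization

We need a chain that is uniform on many states but is hard to steer toward any one of them. Its intermediate states must be covered too, so it cannot remember its whole history.

A *spreader* is a finite layered Markov chain with one root, whose nominal law on the last layer is uniform. For a state $s$, let $\mathrm{reach}(s)$ be the supremum of the probability of visiting $s$ under admissible kernels. As with the coverability coefficient of Xie et al. (2023), the sum of these suprema determines how well one distribution can cover the chain.

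**Proposition 3.** Let $1<k<\kappa$, or let φ be χ² and $k=2$. There are constants $c>0$ and $K_0\ge1$ with the following property. For every $n_*\ge1$, some spreader has $n\in[cn_*,n_*]$ terminal states, depth at most $K_0\log(2n)$, and
$$\sum_s\mathrm{reach}(s)\le K_0\,n^{1/k}.$$

### 3.2 The Hard Instances

The instances have two actions and parameters $t_0\ge0$, $\ell\ge1$ and $\Delta\in(0,1]$. There are two absorbing states, *good* and *bad*. The good state has reward one, and all other rewards are zero. The initial distribution is uniform over $n_0$ disjoint copies of the following structure.

1. A deterministic path of $t_0$ steps leads to the root of a spreader. Actions have no effect until its last layer.
2. Each terminal state of the spreader is the first of $\ell$ states in a *corridor*. The corridor leads to the good state.
3. Each corridor state $s$ has a hidden correct action $\omega_s$. This action moves to the bad state with probability $f=1/(4W\ell)$. The other action does so with probability $(1+\Delta)f$. Otherwise the process advances.

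### 3.3 Sample Complexity Lower Bound

**Theorem 2.** Let $1<k<\kappa$, or let φ be χ² and $k=2$. There are $c,B_0>0$ such that the following holds for every integer $n_0\ge1$ and all $B\ge B_0$, $\varepsilon\in(0,c]$ and $H\ge\max\{2,\log(B/\varepsilon)\}$, with $\lambda=H/\rho$. If a hybrid learner uses
$$N\le c\,n_0B^k(H/\varepsilon)^{\max\{2,k\}}$$
transitions, then $\mathbb E[V^*-V^{\hat\pi}]\ge\varepsilon H$ on some finite two-action instance that has $n_0$ equally likely initial states and satisfies Assumption 1(b).

Proposition 3 and Theorem 2 are proved in Appendix D.

## 4 Theoretical Discussions and Final Remarks

**Discussions on Proof Sketch:** Proposition 2 says that the nominal process rarely visits pairs of small $\mu$-mass. Estimation errors, however, propagate under a worst-case kernel. Because the adversary pays for each perturbation, its likelihood ratio has a bounded moment over $H$ steps. This change of measure can affect the exponent of $\varepsilon$, but not those of $B$ and $H$.

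For the lower bound, any violation of (1) gives a score whose $p$th power is a nominal martingale, while the score itself shrinks in expectation under every admissible kernel. A contest among many such scores has a uniform winner that is hard to rig. Repeating a fixed contest and remembering only the winners gives a spreader.

**Theoretical Guarantee Discussions:** For every regular φ and every $\rho$, the exponents of $n_0$, $B$ and $H$ in Theorem 1 are optimal. The exponent of $B$ cannot be lowered even at the cost of an arbitrary power of $H/\varepsilon$.

* For χ² with $\rho\ge2$, the minimax sample complexity is $\tilde\Theta(n_0CH^2/\varepsilon^2)$ in the range of Theorem 2. With $n_0=1$, this saves a factor $H^2\log(|\mathcal F||\mathcal G|)$ over the guarantee for RPQ.
* For KL with $\rho\ge1$, all four exponents are optimal. This includes the choice $\lambda=1/(1-\gamma)$ used in PWM's comparisons, where the dependence on $C$ falls from linear to below $C^{0.69}$.
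* For KL with any $\rho$, the upper and lower exponents of $1/\varepsilon$ differ by at most $\rho(\kappa-1)\le1/e$.

**Discussion of When Function Classes Are Needed:** Theorem 2 identifies three such situations. The first is a diffuse initial distribution, which RPQ can handle and which costs us the factor $n_0$. In particular, fixing the initial state is a real restriction under robust concentrability. The second is weak robustness: for KL and χ², $\kappa$ diverges like $\rho^{-1/2}$ in the non-robust limit. The third is a divergence of superpolynomial growth, such as CVaR, for which $\kappa=\infty$.

Our theorems do not cover total variation, which is not superlinear, or constrained robust MDPs. We have not optimized the dependence of the constants on $\rho$. Outside the first two cases listed above, the exponent of $\varepsilon$ is in general left open.

## 5 Conclusion

Robust concentrability restricts the dynamics as well as the data. For regular divergences and a fixed initial state, it suffices by itself for learning on arbitrary countable state spaces. The optimal dependence on the coverage coefficient is determined by the single inequality (1), and online data do not improve it.

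---

# Supplementary Materials

## A Useful Technical Results

The duality in the first lemma is classical (Ben-Tal and Teboulle, 2007).

**Lemma 1.** Let $V$ take values in $[0,H]$. Then $\sigma_P(V)=\max_{\eta\in[0,H]}\mathbb E_Pg_\eta(V)$. The infimum defining $\sigma_P(V)$ is attained at a density $w\le W$. The maximum defining $\hat\sigma_x(V)$ is also attained in $[0,H]$. On $[0,H]^2$, $g_\eta(v)$ is $W$-Lipschitz in each variable.

*Proof.* The function $\varphi^*$ is finite, convex and nondecreasing, and $1\in\partial\varphi^*(0)$. Thus $g_\eta(v)$ is nondecreasing in $\eta\le v$ and nonincreasing in $\eta\ge v$. This locates both maxima. The Lipschitz bounds follow because the slopes of $\varphi^*$ on $[-\rho,\rho]$ lie in $[0,W]$.

Let $\eta\in[0,H]$ maximize $\mathbb E_Pg_\eta(V)$, and put $y=(\eta-V)/\lambda$. Optimality gives $\mathbb E_P(\varphi^*)'_-(y)\le1\le\mathbb E_P(\varphi^*)'_+(y)$. So some convex combination $w$ of these one-sided derivatives has mean one, and $0\le w\le W$. For every density $w'$, the Fenchel–Young inequality gives
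$$w'V+\lambda\varphi(w')\ge w'\eta-\lambda\varphi^*(y),$$
with equality at $w'=w$. Take expectations. ∎

**Lemma 2.** Let $Y$ have standard deviation $\varsigma$ and take values in an interval of length $R>0$. Form $\underline{\mathbb E}Y$ from $n$ independent samples with radius $\zeta=2\Lambda/n$, where $\Lambda\ge1$. With probability at least $1-4e^{-\Lambda}$,
$$\mathbb EY-2\varsigma\sqrt\zeta-4R\zeta\le\underline{\mathbb E}Y\le\mathbb EY+5R\zeta.$$

*Proof.* Let $\bar Y$ and $\hat\varsigma$ be the mean and standard deviation under the empirical law. Bernstein's inequality gives $|\bar Y-\mathbb EY|\le\varsigma\sqrt\zeta+R\zeta$, except with probability $2e^{-\Lambda}$.

For $n\ge2$, Theorem 10 of Maurer and Pontil (2009) states that the square root of the unbiased sample variance is within $R\sqrt{2\Lambda/(n-1)}$ of $\varsigma$, except with probability $2e^{-\Lambda}$. That square root is within $R/n$ of $\hat\varsigma$. Hence $|\hat\varsigma-\varsigma|\le3R\sqrt\zeta$, which is also trivially true for $n=1$.

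It remains to show that
$$\bar Y-\hat\varsigma\sqrt\zeta\le\underline{\mathbb E}Y\le\bar Y-\hat\varsigma\sqrt\zeta+R\zeta.$$
The left inequality is Cauchy–Schwarz. For the right one, use the density $1-\sqrt\zeta(Y-\bar Y)/\hat\varsigma$ if $\hat\varsigma\ge R\sqrt\zeta$, and the density $1$ otherwise. ∎

## B Useful Foundational Results

### B.1 Proof of Proposition 1

Let $p>1$ and $k=p/(p-1)$.

*Necessity.* Suppose the inequality in (1) holds at $p$. Apply it to the indicator of an event of probability $q^p$ in a two-point space. The binary divergence is lower semicontinuous, and it is nondecreasing in its first argument above $q^p$. So (2) holds, for every φ.

Keep only the term $q^p\varphi(q^{1-p})$ of (2) and put $t=q^{1-p}$. This gives $\varphi(t)\le\rho t^k$ for $t\ge1$. If $p^*=\infty$, then $\varphi(t)\le\rho t$, contradicting superlinearity. The first two claims of (i) follow.

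*A sufficient condition.* Let $\|v\|_{p,P}=1$ and $u=v^{p-1}$. Then $\mathbb Eu^k=1$ and $\mathbb Eu\le1$, with equality only if $u=1$ almost surely. Choose $a\in(0,1]$ so that $w=\max\{u,a\}$ has mean one. Since $\mathbb E[wv]\ge\mathbb Ev^p=1$, it suffices to prove $\mathbb E\varphi(w)\le\rho$.

*The converse in (i).* We have $\varphi(t)\le\varphi(0)(1-t)$ on $[0,1]$, and $\mathbb E(1-w)_+=\mathbb E(u-1)_+$. Therefore
$$\mathbb E\varphi(w)\le\sup_{t\ge1}\frac{\varphi(t)+\varphi(0)(t-1)}{t^k}.$$
The numerator is continuous, vanishes at $1$, and is polynomially bounded. So the supremum tends to zero as $k\to\infty$.

*Part (ii).* Assume (2). Let $b(t)=\varphi(t)-\varphi(a)-\varphi'(a)(t-a)\ge0$, and let $F(y)=b(\max\{y^{1/k},a\})$. Then
$$\mathbb E\varphi(w)=\varphi(a)+\varphi'(a)(1-a)+\mathbb EF(u^k).$$
With $t=y^{1/k}$, the derivative $F'(y)$ is a positive multiple of $(\log(t/a))_+/t^{k-1}$ for KL, and of $(t-a)_+/t^{k-1}$ for χ². So $F$ is convex on some $[0,y_0]$ and concave afterwards, where $y_0=\infty$ is allowed. Also $F(0)=0$. We claim that
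$$\mathbb EF(u^k)\le\sup_{y\ge1}F(y)/y.$$

The function $J(y)=yF'(y)-F(y)$ starts at zero, is nondecreasing up to $y_0$, and is nonincreasing afterwards.

* If $J(1)\ge0$, then $F(y)/y$ is nondecreasing on $(0,1]$. The claim follows from $\mathbb Eu^k=1$.
* If $J(1)<0$, then $y_0<1$ and the tangent to $F$ at $1$ is positive at $0$. It dominates $F$ on $[y_0,\infty)$ by concavity, and then on $[0,y_0]$ by convexity. Hence $\mathbb EF(u^k)\le F(1)$.

For $y>1$, put $q=y^{-1/p}$, so that $q/q^p=y^{1/k}$. Direct expansion gives
$$D_\varphi\big(\mathrm{Ber}(q),\mathrm{Ber}(q^p)\big)=\varphi(a)+\varphi'(a)(1-a)+\frac{F(y)}y+(1-q^p)\,b\Big(\frac{1-q}{1-q^p}\Big).$$
The last term is nonnegative. By (2), the claim, and continuity at $y=1$, we get $\mathbb E\varphi(w)\le\rho$.

*Part (iii).* For χ², the left side of (2) is $q^{2-p}(1-q^{p-1})^2/(1-q^p)$. It is unbounded for $p>2$, and it equals $(1-q)/(1+q)\le1$ for $p=2$. For KL it is at most $(p-1)q\log(1/q)\le(p-1)/e$, so $p^*\ge1+e\rho$.

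Finally, $2(q-q^p)^2\le\mathrm{KL}\le\chi^2$ for these Bernoulli laws. Taking $q=1/2$ gives $p^*-1=O(\sqrt\rho)$ as $\rho\to0$. For $p\le3/2$,
$$\chi^2\le(p-1)^2\,\frac{\sqrt q\,\log^2(1/q)}{1-q}=O\big((p-1)^2\big)$$
uniformly in $q$. This gives $p^*-1=\Omega(\sqrt\rho)$. ∎

### B.2 Proofs of Proposition 2 and Corollary 1

Fix a pair $x$, write $x(s)=(s,\pi^*(s))$, and define the bounded function
$$u(s)=\Big(\sum_t\gamma^{pt}\Pr\nolimits_{\pi^*,P'}(x_t=x\mid s_0=s)\Big)^{1/p}.$$
The Markov property gives $u(s)^p=\mathbf 1\{x(s)=x\}+\gamma^p\|u\|^p_{p,P'_{x(s)}}$. Hence
$$u(s)\le\mathbf 1\{x(s)=x\}+\gamma\,\beta_{P^o_{x(s)}}(u).$$
Choose an admissible stationary kernel $P$ that attains each supremum to within $\iota>0$. Iterating gives $\mathbb E_{d_0}u\le Hd^{\pi^*}_P(x)+H\iota$. By Assumption 1(a), letting $\iota\to0$ yields $\mathbb E_{d_0}u\le BH\mu(x)$.

On the support of $d_0$ we have $u\le n_0\mathbb E_{d_0}u$. Therefore
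$$\sum_t\gamma^{pt}\Pr\nolimits_{\pi^*,P'}(x_t=x)=\mathbb E_{d_0}u^p\le n_0^{p-1}\big(BH\mu(x)\big)^p.$$
In particular, pairs with $\mu(x)=0$ are never visited. For the other pairs, multiply by $\mu(x)^{1-p}$ and sum. Since $p=\kappa(p-1)$, this proves Proposition 2.

For the corollary, let $m=(\varepsilon/(BH))^\kappa/n_0$. At most $1/m$ pairs have $\mu(x)>m$. Let $T$ be the first time that $\mu(x_t)\le m$. Proposition 2 gives $\mathbb E\gamma^{pT}\le(mn_0(BH)^\kappa)^{p-1}=\varepsilon^p$. The occupancy of $\{\mu\le m\}$ is at most $\mathbb E\gamma^T\le\varepsilon$. ∎

## C Offline Results: Proof of Theorem 1

Write $p=p^*$ and $\hat V=\max_a\hat Q(\cdot,a)$. Define
$$\mathrm{err}=\mathcal T\hat Q-\hat Q,\qquad U=\hat V/H,\qquad \varsigma(x)^2=\mathrm{Var}_{P^o_x}(U),\qquad z(x)=\min\Big\{1,\frac{\Lambda}{N\mu(x)}\Big\}.$$

**Step 1: Bellman errors.** We show that, with probability at least $1-\delta$,
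$$0\le\mathrm{err}(x)\le KH\big(\varsigma(x)\sqrt{z(x)}+z(x)\big)\quad\text{for all }x.\tag{3}$$
We use the leave-one-out argument of Agarwal et al. (2020) and Li et al. (2024).

Condition on $x_1,\dots,x_N$. For an observed state $s$ and $u\in[0,H]$, let $V^{s,u}$ be the fixed point of the algorithm's value update with the value at $s$ held at $u$. This function is independent of the successors observed from $s$. By contraction,
$$\|V^{s,u}-V^{s,u'}\|_\infty\le|u-u'|,\qquad V^{s,\hat V(s)}=\hat V.$$

For each observed $x=(s,a)$, apply Lemma 2 with $R=WH$ to $g_\eta(V^{s,u})$, for all $\eta,u\in\{0,H/N,\dots,H\}$. Rounding $(\eta,\hat V(s))$ to this grid changes $g_\eta(\hat V)$ by at most $2WH/N\le WH\zeta_x$ in supremum norm. So, for all $\eta\in[0,H]$,
$$-KH\big(\varsigma(x)\sqrt{\zeta_x}+\zeta_x\big)\le\underline{\mathbb E}_xg_\eta(\hat V)-\mathbb E_{P^o_x}g_\eta(\hat V)\le7WH\zeta_x.$$
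By Lemma 1, observed pairs satisfy $0\le\mathrm{err}(x)\le KH(\varsigma(x)\sqrt{\zeta_x}+\zeta_x)$. Unobserved pairs satisfy $\mathrm{err}(x)\ge0$ because $\hat Q(x)=0$.

At most $N$ pairs have $\mu(x)\ge8\Lambda/N$. By Chernoff's bound, each has $N_x\ge N\mu(x)/2$, and hence $\zeta_x\le4z(x)$, except with probability $e^{-\Lambda}$. Every other pair has $\mathrm{err}(x)\le H\le8Hz(x)$. The total failure probability is at most $5(N+1)^3e^{-\Lambda}=\delta$, which proves (3).

From now on, fix a dataset for which (3) holds.

**Step 2: Propagation along a stopped chain.** Since $\mathrm{err}\ge0$, monotonicity of the evaluation operator of $\hat\pi$ gives $\hat V\le V^{\hat\pi}$.

Let $\tilde P_x=w_xP^o_x$ attain $\sigma_{P_x^o}(\hat V)$, as in Lemma 1. Put $D_x=D_\varphi(\tilde P_x,P^o_x)$ and $\chi_x^2=\mathbb E_{P^o_x}(w_x-1)^2$. Regularity and convexity give $\varphi(t)\ge c_0(t-1)^2$ on $[0,W]$ for some $c_0>0$. Thus $D_x\ge c_0\chi_x^2$.

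Write $\tilde{\mathbb E}$ and $\mathbb E$ for expectations over a fresh trajectory of $\pi^*$ under $\tilde P$ and $P^o$, respectively. For $x=(s,\pi^*(s))$,
$$(V^*-\hat V)(s)\le Q^*(x)-\hat Q(x)\le\mathrm{err}(x)+\gamma\,\mathbb E_{\tilde P_x}(V^*-\hat V).\tag{4}$$
We also have $\gamma\sigma_{P^o_x}(\hat V)\le\hat V(s)+\mathrm{err}(x)$ and $(1-\gamma)\sigma_{P^o_x}(\hat V)\le1$. Adding these gives
$$\mathbb E_{\tilde P_x}\hat V+\lambda D_x=\sigma_{P^o_x}(\hat V)\le\hat V(s)+1+\mathrm{err}(x).\tag{5}$$

Let $\tau\le\infty$ be the first $t$ with $\sum_{i\le t}\mathrm{err}(x_i)>H$. Then
$$\sum_{t<\tau}\mathrm{err}(x_t)\le H,\qquad\sum_{t\le\tau}\mathrm{err}(x_t)\le2H,\qquad\gamma^\tau H\le\sum_{t\le\tau}\gamma^t\mathrm{err}(x_t).$$
Put $h=\lceil H\rceil$, so that $1/8\le\gamma^h\le1/e$. Let $I_j=\{t:\ jh\le t<(j+1)h,\ t\le\tau\}$. Iterating (4) up to time $\tau$ gives
$$V^*-V^{\hat\pi}\le2\sum_{j\ge0}\gamma^{jh}\,\tilde{\mathbb E}\sum_{t\in I_j}\mathrm{err}(x_t).\tag{6}$$

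**Step 3: Total variance.** Let $G_j=\sum_{t\in I_j}\varsigma(x_t)^2$. We show that $\tilde{\mathbb E}G_j\le K$.

The function $\Phi(u)=3u-u^2$ is concave and has slopes in $[1,3]$ on $[0,1]$. By (5),
$$\mathbb E_{\tilde P_x}\Phi(U)=\Phi(\mathbb E_{\tilde P_x}U)-\mathrm{Var}_{\tilde P_x}U\le\Phi(U(s))+\frac{3(1+\mathrm{err}(x))}H-\frac{D_x}\rho-\mathrm{Var}_{\tilde P_x}U.$$
Summing over $I_j$ and telescoping gives
$$\tilde{\mathbb E}\sum_{t\in I_j}\big(D_{x_t}/\rho+\mathrm{Var}_{\tilde P_{x_t}}U\big)\le2+3(h+2H)/H\le14.$$
Now split $\mathbb E_{P_x^o}(U-\mathbb E_{\tilde P_x}U)^2$ according to whether $w_x\ge1/2$. This gives $\varsigma(x)^2\le2\mathrm{Var}_{\tilde P_x}U+4\chi^2_x$, and the claim follows.

Set
$$\alpha=\min\{1,p-1\},\qquad\nu=\max\{1,2\alpha\},\qquad Y_j=\min\Big\{1,\sum_{t\in I_j}z(x_t)^\alpha\Big\}.$$
On every path,
$$\sum_{t\in I_j}\mathrm{err}(x_t)\le KH(1+G_j)^{1-1/\nu}Y_j^{1/\nu}.$$
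If $Y_j=1$, this holds because the left side is at most $2H$. If $Y_j<1$, use (3). We have $\sum z\le Y_j$, and Hölder's inequality gives $\sum\varsigma\sqrt z\le G_j^{1-1/\nu}Y_j^{1/\nu}$. Here we used $\varsigma\le1$, $z^{\nu/2}\le z^\alpha$, and the fact that the exponent conjugate to $\nu$ is at least $2$.

A second application of Hölder's inequality yields
$$\tilde{\mathbb E}\sum_{t\in I_j}\mathrm{err}(x_t)\le KH(\tilde{\mathbb E}Y_j)^{1/\nu}.\tag{7}$$

**Step 4: Coverage.** Let $T=(j+1)h$. Since $z\le\Lambda/(N\mu)$, Proposition 2 gives
$$\mathbb E\sum_{t\in I_j}z(x_t)^{p-1}\le\big(\gamma^{-\kappa T}n_0(BH)^\kappa\Lambda/N\big)^{p-1}.\tag{8}$$
It follows that
$$\mathbb EY_j\le K(\gamma^{-\kappa T}\xi)^\alpha.\tag{9}$$
For $p\le2$, this is immediate because $\alpha=p-1$ and $\kappa\ge2$. For $p>2$, Hölder's inequality gives $\mathbb E\sum z\le h^{2-\kappa}(\mathbb E\sum z^{p-1})^{1/(p-1)}$, and $h^{2-\kappa}H^\kappa\le2H^2$.

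**Step 5: Change of measure.** We find constants $\kappa',b>0$ such that
$$\tilde{\mathbb E}Y_j\le K(\gamma^{-\kappa'T}\xi)^b.\tag{10}$$
Let $L_t=\prod_{i<t}w_{x_i}(s_{i+1})$ be the likelihood ratio of the two path laws.

*General regular φ.* We prove a discrete reverse Hölder inequality, analogous to those for BMO martingales (Kazamaki, 1994). Let $\vartheta=\min\{1,c_0/(2\rho)\}$. We have $w^\vartheta\le1+\vartheta(w-1)$ and $w(w-1)=(w-1)^2+(w-1)$. Optimality of $\tilde P_x$ gives $\mathbb E_{P_x^o}[(w_x-1)\hat V]\le0$. Together with (5), these imply
$$\mathbb E_{\tilde P_x}\big[w_x^\vartheta(H+\hat V)\big]\le H+\mathbb E_{\tilde P_x}\hat V+2H\vartheta\chi_x^2\le H+\sigma_{P^o_x}(\hat V)\le\big(H+\hat V(s)\big)e^{(1+\mathrm{err}(x))/H}.$$
Hence
$$L_t^\vartheta\big(H+\hat V(s_t)\big)\exp\Big(-\frac1H\sum_{i<t}\big(1+\mathrm{err}(x_i)\big)\Big)$$
is a supermartingale under $\tilde P$. Stopping at $T\wedge\tau$ and using $e^{1/H}\le1/\gamma$ gives
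$$\mathbb EL_{T\wedge\tau}^{1+\vartheta}=\tilde{\mathbb E}L_{T\wedge\tau}^\vartheta\le2e\,\gamma^{-T}.$$
The variable $Y_j\in[0,1]$ is determined by the path up to $T\wedge\tau$. By Hölder's inequality,
$$\tilde{\mathbb E}Y_j\le(2e\gamma^{-T})^{1/(1+\vartheta)}(\mathbb EY_j)^{\vartheta/(1+\vartheta)}.$$
With (9), this proves (10) for $b=\alpha\vartheta/(1+\vartheta)$ and $\kappa'=\kappa+1/(\alpha\vartheta)$.

*KL.* Here $w_x(s')=\exp((\sigma_{P^o_x}(\hat V)-\hat V(s'))/\lambda)$. Telescoping (5) gives $L_t\le e^{2\rho}\gamma^{-\rho t}$ for $t\le\tau$. So (8) holds under $\tilde{\mathbb E}$ with an extra factor $e^{2\rho}\gamma^{-\rho T}$. Repeating Step 4 gives (10) with $b=\alpha$ and $\kappa'=\kappa+\rho(\kappa-1)$.

*χ² with $\rho\ge2$.* Here $p=2$ and $W=1+\rho/2\le\rho$. Suppose $\|v\|_{2,\tilde P_x}=1$. Then $w'=w_xv+1-\mathbb E_{\tilde P_x}v$ is a density with respect to $P_x^o$. Its divergence is $\mathrm{Var}_{P^o_x}(w_xv)\le W\le\rho$, and $\mathbb E_{P_x^o}[w'v]\ge1$. So Proposition 2 applies directly with $P'=\tilde P$. Step 4 then gives (10) with $b=1$ and $\kappa'=2$.

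**Step 6: Summation.** Let $\theta=\min\{b/\nu,1/\kappa'\}$. By (7), (10) and $Y_j\le1$, the $j$th term of (6) is at most
$$KH\gamma^{jh}\min\big\{1,(\gamma^{-\kappa'T}\xi)^\theta\big\}\le KH\min\{e^{-j},8\xi^\theta\}.$$
Summing over $j$ gives $KH\xi^\theta\log(e/\xi)$.

For χ² with $\rho\ge2$, we get $\theta=1/2$. For KL, $b/\nu=\min\{\alpha,1/2\}$ and $1/\kappa'\le1/\kappa\le\alpha$, so $\theta=\min\{1/2,1/\kappa'\}$. Proposition 1(iii) gives $\kappa'\le1+(1+\rho)/(e\rho)$, which is at most $2$ when $\rho\ge1/(e-1)$. ∎

## D Lower Bound Results

### D.1 Proof of Proposition 3

For χ² and $k=2$, use one uniform transition to $n=\lfloor n_*\rfloor$ states. By Cauchy–Schwarz, each has reach at most $1/n+\sqrt{\rho/n}$, which suffices.

Now let $1<k<\kappa$ and $p=k/(k-1)>p^*$. By (1), there are $P$ and $v$ with $\beta_P(v)<\|v\|_{p,P}$. Both sides are 1-Lipschitz in supremum norm, so we may assume that $v$ takes finitely many positive values. Merge points with equal values of $v$. This does not increase $\beta_P(v)$, because a density on the merged space lifts with the same divergence.

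We may thus assume that $P$ has full support on a finite alphabet $\mathcal Z$ and, after scaling, that
$$\mathbb E_Pv^p=1,\qquad\beta:=\beta_P(v)<1.$$
The function $v$ is not constant, so $I=\mathbb E_P[v^p\log v^p]>0$. Choose $\iota>0$ with $\beta e^{3\iota/p}<1$. For a large integer $m$, put
$$M=\lceil e^{m(I+2\iota)}\rceil,\qquad A=e^{m(I-\iota)/p}.$$

Let $Z_1,\dots,Z_m$ be independent letters. Under the tilted law $v^pP$, the event $|\sum_i\log v(Z_i)^p-mI|\le m\iota$ has probability at least $1/2$ for large $m$. Changing measure back to $P$ gives
$$P^{\otimes m}\Big(\prod_iv(Z_i)\ge A\Big)\ge\tfrac12e^{-m(I+\iota)}.\tag{11}$$

**One contest.** Start with $M$ tokens, each of score $1$. In each of $m$ rounds, group the tokens by score and assign letters by systematic sampling (Madow, 1949), as follows.

Partition $[0,1)$ into intervals whose lengths are the letter probabilities under $P$. In a group of size $G$, order the tokens uniformly at random and draw an independent $u$ uniform on $[0,1)$. The token in position $i\in\{0,\dots,G-1\}$ receives the letter whose interval contains $(i+u)/G$. Its score is multiplied by the value of $v$ at that letter.

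One round is one transition, and the state records all letters assigned so far. The assignment has two properties:

* Given the past, each token's letter has law $P$.
* In each group, the count of each letter is always within $1$ of its expectation.

There are at most $(m+1)^{|\mathcal Z|}$ groups. So each round applies a fixed Markov kernel to the histogram of scores, up to an $\ell_1$ error of at most $|\mathcal Z|(m+1)^{|\mathcal Z|}$. Markov kernels do not increase $\ell_1$ distances. By (11), on every path the number of tokens with final score at least $A$ is at least
$$\tfrac12e^{m\iota}-m|\mathcal Z|(m+1)^{|\mathcal Z|}.$$
This is at least $1$ for large $m$. One more transition selects a *winner* uniformly among these tokens. By symmetry, the winner is uniform on all $M$ tokens.

**The contest is hard to rig.** Under an admissible kernel, data processing shows that each token's next letter has a conditional law within divergence $\rho$ of $P$. Its expected final score is therefore at most $\beta^m$. Admissible kernels are absolutely continuous, so the winner still has score at least $A$. By Markov's inequality, a given token wins with probability at most
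$$\beta^m/A=(\beta e^{3\iota/p})^m\,e^{-m(I+2\iota)/p}\le M^{-1/p}$$
for large $m$. Fix an $m$ that meets all these requirements. The contest now has a constant number $K_1$ of states.

**Repeating the contest.** Let $n=M^j$ be the largest power of $M$ not exceeding $n_*$. Run $j$ contests in sequence. When a contest ends, retain only the list of winners so far. The last layer is uniform on $n$ states, and the depth is $j(m+1)$.

At most $K_1M^i$ states have exactly $i$ recorded winners, and each has reach at most $M^{-i/p}$. Hence
$$\sum_s\mathrm{reach}(s)\le K_1\sum_{i=0}^jM^{i/k}\le K_0n^{1/k}.\qquad∎$$

### D.2 Proof of Theorem 2

Use the instances of Section 3.2, with $\ell\le\lceil H\rceil$ and $\gamma^{t_0}\ge\varepsilon$. Take the spreader from Proposition 3 with
$$n_*=\Big(\frac{BH}{4K_0\ell\gamma^{t_0}}\Big)^k.$$
Let $B_0=12K_0$, so that $n_*\ge1$. Since $n\le(BH/\varepsilon)^k$ and $H\ge\log(B/\varepsilon)$, the spreader has depth at most $KH$. Every corridor state is therefore reached at a time $t$ with $\gamma^t\ge c\gamma^{t_0}$.

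**Coverage.** We define a bound $\bar d(s)$ on the occupancy of each state, valid for every policy, admissible kernel and $\omega$:

* For the two absorbing states, $\bar d(s)=1$.
* For the state at time $t<t_0$ on an initial path, $\bar d(s)=(1-\gamma)\gamma^t/n_0$.
* For a spreader state, $\bar d(s)=(1-\gamma)\gamma^{t_0}\,\mathrm{reach}(s)/n_0$.
* Every corridor state receives the same bound as the first state of its corridor.

Then
$$\sum_s\bar d(s)\le3+\gamma^{t_0}\ell K_0n^{1/k}/H\le3+B/4\le B/2.$$
So $\mu(s,a)=\bar d(s)/(2\sum_{s'}\bar d(s'))$ satisfies Assumption 1(b). It does not depend on $\omega$.

**Cost of a wrong action.** For $v\in[0,H]$, let $\psi(y)$ be the value of $\sigma$ for a successor worth $0$ with probability $y$ and $v$ otherwise. By Lemma 1, $\psi$ is convex, $\psi(1)=0$, and $\psi(y)\ge(1-Wy)v$. Convexity gives
$$\psi(f)-\psi\big((1+\Delta)f\big)\ge\Delta f\,\psi(f).$$
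Thus the correct action is optimal, and the optimal value of a corridor state depends only on its position. This value is at least $\gamma^\ell(1-Wf)^\ell H\ge H/11$. The wrong action has gap $V^*(s)-Q^*(s,a)\ge\Delta fH/11$.

Let $P^\dagger$ be a kernel attaining $\sigma_{P^o_x}(V^*)$ with densities at most $W$. Before the corridors, all successors of a state have the same optimal value, so we may take $P^\dagger=P^o$ there. Under $P^\dagger$ and any policy, each corridor state is visited with probability at least
$$\frac{(1-2Wf)^\ell}{n_0n}\ge\frac1{2n_0n}.$$

The robust value of a policy $\pi$ is at most its penalized return under $P^\dagger$. By telescoping, that return equals
$$V^*-\mathbb E_{\pi,P^\dagger}\sum_t\gamma^t\big(V^*(s_t)-Q^*(x_t)\big).$$
Each of the $S=n_0n\ell$ corridor states can be visited at only one time. Let $\mathcal E(\pi,\omega)$ be the average, over these states, of the probability that $\pi$ chooses the wrong action at that time. Since $f\ell=1/(4W)$,
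$$V^*-V^\pi\ge c\,\gamma^{t_0}\Delta H\,\mathcal E(\pi,\omega).\tag{12}$$

**Information.** We apply Assouad's method with $\omega$ uniform. Let $\mathbb P_\omega$ be the law of the learner's transcript, and let $N_s$ be the number of its samples at $s$. Let $\omega^s$ be $\omega$ with coordinate $s$ flipped.

The KL divergence between $\mathrm{Ber}(f)$ and $\mathrm{Ber}((1+\Delta)f)$ is at most $2\Delta^2f$ in either direction. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^s})\le2\Delta^2f\,\mathbb E_\omega N_s.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^s})$ over $\omega$ and $s$ is at most $\sqrt{\Delta^2fN/S}$. This is at most $1/2$ whenever
$$N\le n_0n\ell^2/\Delta^2.\tag{13}$$
In that case $\mathbb E\,\mathcal E(\hat\pi,\omega)\ge1/4$. By (12), some $\omega$ gives expected suboptimality at least $c_1\gamma^{t_0}\Delta H$, where $c_1\in(0,1]$ depends only on $(\varphi,\rho,k)$.

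**Choice of parameters.** Let $\varepsilon\le c_1$.

* If $k\le2$, take $t_0=0$, $\ell=\lceil H\rceil$ and $\Delta=\varepsilon/c_1$. Then $n\ge cB^k$, and the right side of (13) is at least $c\,n_0B^kH^2/\varepsilon^2$.
* If $k>2$, take $\ell=\Delta=1$, and choose $t_0$ with $\varepsilon/c_1\le\gamma^{t_0}\le2\varepsilon/c_1$. Then the right side of (13) is $n_0n\ge c\,n_0(BH/\varepsilon)^k$.

In both cases the expected suboptimality is at least $\varepsilon H$. ∎
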